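# Trading qubits for circuit calls in batch inference with quantum kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained quantum kernel model is usually evaluated on many inputs. We study how the total number of calls to its $n$-qubit feature map depends on the number $S$ of available qubits. We consider $N$ coefficients normalized as in a support vector machine, $M\le N$ test inputs, precision $\varepsilon\le1/100$, and black-box calls whose input is chosen classically. For $n$ at least a large constant times $\log(N/\varepsilon)$, we prove that $\tilde\Omega(MNn/(\varepsilon S))$ calls are necessary, even for adaptive algorithms with unlimited classical memory. For feature maps that are real, or whose complex conjugate can be called, we give an algorithm with $\tilde O(MN/(\varepsilon s))$ calls on $\tilde O(sn+s^2)$ qubits, for every $1\le s\le\sqrt M$. Under these assumptions, and for $n\log(N/\varepsilon)\lesssim S\le n^2$, the optimal cost is

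$$\tilde\Theta\!\left(\frac{MN}{\varepsilon\min\{S/n,\sqrt M\}}\right).$$

The lower bound also extends to computing the coefficients of kernel ridge regression.

## 1 Introduction

Quantum kernel methods compare data through the overlaps of quantum states [2, 3], and they support learning advantages under cryptographic assumptions [4]. An $n$-qubit circuit $U(x)$ prepares $|\phi(x)\rangle=U(x)|0\rangle$, the kernel is $k(x,x')=|\langle\phi(x)|\phi(x')\rangle|^2$, and a trained model has the form

$$f_\alpha(x)=\sum_{i=1}^N\alpha_i\,k(x,x_i).$$

Gil-Fuster, Shin, Jerbi, Eisert and Kramer [1] showed that one prediction costs $\Theta(\|\alpha\|_1/\varepsilon)$ queries in the worst case, if a superposition over the training set counts as one query. They implement that query with $N$ calls to $U$. When individual calls are counted, as they must be for gate costs, their best bound is $\tilde O(\|\alpha\|_{2/3}/\varepsilon)$. For unit coefficients this is $\tilde O(N^{3/2}/\varepsilon)$. Their lower bound has one training point and one test point, and they leave open how far the gate cost can be reduced.

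We show that for a batch of $M\le N$ predictions the answer depends on the width of the computer. Take a model normalized as in Definition 1 below. With room for about $s\le\min\{n,\sqrt M\}$ feature states, and access to the conjugate circuits, $\tilde O(N/(s\varepsilon))$ calls per prediction suffice (Theorem 2). Our main result is that no black-box algorithm does better by more than logarithmic factors, once $n\gtrsim\log(N/\varepsilon)$ (Theorem 3). This lower bound charges only for qubits. Measurements, feedback and classical storage are free.

## 2 Preliminaries

### 2.1 Problem set-up and notation

Let $K_{ij}=k(x_i,x_j)$ and $\ell=\log_2(N/\varepsilon)$. Tildes hide powers of $\ell$, but not of $n$.

**Definition 1 (Batch inference).** Let $1\le M\le N$ and $0<\varepsilon\le1/100$. We are given training inputs $x_1,\dots,x_N$, test inputs $x'_1,\dots,x'_M$, and coefficients $\alpha\in\mathbb R^N$ satisfying

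$$\|\alpha\|_\infty\le1,\qquad \alpha^TK\alpha\le N.\tag{1}$$

With probability at least $2/3$, the algorithm must output all $M$ values $f_\alpha(x'_j)$ to additive error $\varepsilon$.

A support vector machine with box constraint $1$ always satisfies (1). Its solution maximizes $\|\alpha\|_1-\frac12\alpha^TK\alpha$ over a set that is closed under shrinking $\alpha$. Hence $\alpha^TK\alpha\le\|\alpha\|_1\le N$.

**Definition 2 (Access model).** An algorithm of *width* $S\ge n$ keeps $S$ qubits and an unbounded classical record.

- A *call* applies $U(x)$, $U^\dagger(x)$, or the entrywise conjugate of either, possibly controlled by a qubit. The record determines $x$ and the variant.
- Between calls, the algorithm may apply any quantum instrument with finitely many outcomes. The instrument may depend on the record, and its outcome is appended to the record.

The cost is the worst-case number of calls.

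For real feature maps, these calls are exactly the single-input oracle of [1]. In general, conjugating a circuit gate by gate preserves its size. The training-set oracle of [1] is available at its implementation cost of $N$ calls.

### 2.2 Standard tools

- **Hamiltonian simulation [5, 6].** Given a block-encoding of $H/a$ with $H$ Hermitian, $e^{-iH}$ can be implemented to error $\eta$ with $O(a+\log(1/\eta))$ controlled uses of the encoding and its inverse.
- **Phase estimation [7].** Fourier measurement of $Q^{-1/2}\sum_{k<Q}e^{ik\varphi}|k\rangle$ gives $\varphi$ modulo $2\pi$ within $2\pi/Q$, with probability at least $8/\pi^2$.
- **Reflections from copies [8, 9].** The controlled reflection about a pure state can be simulated to diamond distance $O(1/L_0)$ from $L_0$ copies of the state.
- **Trigonometric polynomials.** For a trigonometric polynomial $F$ in several variables, $y\mapsto\log\sup_x|F(x+iy)|$ is convex, by the three-lines theorem. In one variable and degree $m$, $|F(x+iy)|\le e^{m|y|}\sup_{\mathbb R}|F|$.

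### 2.3 Related work

The closest work is [1]. Shot counts for training are studied in [10].

Quantum time–space trade-offs for problems with many outputs [11, 12] follow Borodin and Cook [13] in cutting a computation into segments and guessing the memory at each cut. That argument charges classical memory too. We also use segments, but bound the information that each one adds to an unlimited record.

Qubits alone are charged in learning with bounded quantum memory [14] and in distributed overlap estimation [15–17], where the cost is a number of copies. Our Lemma B.2 builds on the partial-transpose reasoning used for such problems, in particular [18]. We also use the passage from queries to copies [19], the restriction to distinct labels [20], and the polynomial and adversary methods [21, 22]. To our knowledge, the trade-off and the factorization and continuation argument behind it (Lemmas B.3 and B.4) are new.

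Our algorithm combines geometric phases [23], the Holstein–Primakoff representation [24], and gradient estimation [25]. Huggins et al. [26] use gradient estimation to save state preparations when measuring many observables. Here the observables also cost calls. Parallel amplitude estimation [27] uses width to reduce depth, without reducing the total number of calls. The hybrid lower bounds of [28] restrict the length of coherent runs instead of their width.

## 3 Results

### 3.1 Kernel sums as geometric phases

Put $v(x)=\phi(x)\otimes\overline{\phi(x)}$, so that $\langle v(x),v(x')\rangle=k(x,x')$. On the bosonic Fock space over $\mathbb C^{4^n}$, let $\mathcal D(w)=\exp(a^\dagger(w)-a(w))$ be the displacement by $w$. It obeys

$$\mathcal D(w)\mathcal D(w')=e^{-i\operatorname{Im}\langle w,w'\rangle}\mathcal D(w+w').$$

If $A$ and $B$ are real combinations of the vectors $v(x)$ and $\theta$ is real, then

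$$\mathcal D(-i\theta B)\,\mathcal D(-\theta A)\,\mathcal D(i\theta B)\,\mathcal D(\theta A)=e^{2i\theta^2\langle A,B\rangle}.\tag{2}$$

Each factor splits exactly into one displacement per term. With $m$ terms in each of $A$ and $B$, a loop of $4m$ displacements therefore collects $m^2$ kernel values in its phase. The width limits how far the loop can travel from the vacuum.

**Lemma 1 (Displacements from calls).** Let $\Pi$ project onto at most $\nu$ particles, and let $\mathcal D_\nu(w)=\exp(\Pi(a^\dagger(w)-a(w))\Pi)$. The range of $\Pi$ can be stored in $O(\nu n)$ qubits so that the following hold for complex $c$ with $|c|\le\theta\le1$.

1. $\mathcal D_\nu(cv(x))$ can be implemented to error $\eta$ with $O(\theta\sqrt\nu+\log(1/\eta))$ calls. The value $c$ may be read coherently from a control register.
2. $\mathcal D_\nu(cv(x))$ and $\mathcal D(cv(x))$ differ by $e^{-\Omega(\nu)}$ on any coherent state $\mathcal D(w)|\mathrm{vac}\rangle$ with $(\|w\|+1)^2\le\nu/10$.

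The proof is in Appendix A.

### 3.2 Algorithm and call complexity

**Theorem 2 (Upper bound).** For every integer $1\le s\le\sqrt M$, batch inference can be solved in the model of Definition 2 with $\tilde O(MN/(\varepsilon s))$ calls and width $O((sn+s^2)\ell)$.

*Proof sketch.* Divide the test and training inputs into groups of $s^2$. Apply (2) to each pair of groups, with the test coefficients held in superposition. A Fourier transform then reads out all predictions of a test group. By (1) and a random ordering, the loops need only $O(s\ell)$ particles. Appendix A gives the full proof. ∎

### 3.3 Resource estimates

For $\alpha\in\{\pm1\}^N$ satisfying (1), the costs compare as follows.

| Strategy | Calls per prediction | Qubits |
|---|---|---|
| All-at-once amplitude estimation [1] | $O(N^2/\varepsilon)$ | $\tilde O(n)$ |
| Term-by-term amplitude estimation [1] | $\tilde O(N^{3/2}/\varepsilon)$ | $\tilde O(n)$ |
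| Theorem 2 | $\tilde O(N/(s\varepsilon))$ | $\tilde O(sn+s^2)$ |

If $U(x)$ has $G$ gates, our algorithm uses $\tilde O(G+sn)$ gates per call. The full saving in calls thus carries over to gates when $sn\le G$.

### 3.4 Matching lower bound

**Theorem 3 (Qubit–call trade-off).** There is a constant $C$ such that, for $n\ge C\ell$, every width-$S$ algorithm for batch inference in the model of Definition 2 makes

$$T=\Omega\!\left(\frac{MN\,n}{\varepsilon\,S\,\ell^2}\right)$$

calls. This holds already for real feature maps and a fixed $\alpha\in\{\pm1\}^N$.

*Proof sketch.* We hide one bit per test input in overlaps of size $\delta=4\varepsilon/N$, and embed all states in a random subspace. The probability of a record is then close to a polynomial in the overlaps between states used at different times. Terms with many more than $S/n$ factors crossing a given time are negligible.

We factor the overlaps into one small rotation per time step. A dyadic ordering makes the total rotation $O(\delta T\log T)$, however the inputs are chosen. Analytic continuation then shows that a segment of $\tilde\Theta(n/\delta)$ calls has approximate degree $O(S)$ in the hidden bits. It adds only $\tilde O(S)$ bits about them to the record, while $M$ bits are needed. Appendix B gives the full proof. ∎

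The benefit of width eventually saturates.

**Theorem 4 (Unlimited width).** If $2^n>N+M$, batch inference needs $\Omega(\sqrt M N/\varepsilon)$ calls at any width, already for real feature maps.

**Corollary 5 (Optimal cost).** For a sufficiently large constant $C$, suppose that $n\ge C\ell$, $S\ge Cn\ell$, and either $S\le n^2$ or $M\le n^2$. Then the optimal number of calls for batch inference at width $S$ is

$$\tilde\Theta\!\left(\frac{MN}{\varepsilon\min\{S/n,\sqrt M\}}\right).$$

*Proof.* Theorems 3 and 4 give the lower bound. In Theorem 2 take $s=\lfloor\min\{S/(Cn\ell),\sqrt M\}\rfloor$. Then $s\le n$, so the width is $O(sn\ell)$, which is at most $S$ for large $C$. ∎

The same instances bear on the question in [1] of whether training can be accelerated.

**Corollary 6 (Ridge regression).** Let $n\ge C\ell$ and $\varepsilon\le1/100$. Consider training sets of $4N$ points with labels $y_i\in[-1,1]$. A width-$S$ algorithm that outputs $(K+I)^{-1}y$ to entrywise error $\varepsilon$, with probability at least $2/3$, needs $\Omega(N^2n/(\varepsilon S\ell^2))$ calls.

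## 4 Discussion

On a machine with $O(n)$ qubits, a batch of $M\le N$ predictions can require $\tilde\Omega(\|\alpha\|_1/\varepsilon)$ calls per prediction, however much is stored classically. In the range of Corollary 5, the cost falls in proportion to the width until about $\sqrt M$ feature states fit in memory. For $M=N$, the total moves from $N^2/\varepsilon$ toward $N^{3/2}/\varepsilon$. Repeating the best algorithm of [1] costs $N^{5/2}/\varepsilon$.

Several cases remain open. When both $S$ and $M$ exceed $n^2$, our algorithm gains a factor of about $\min\{\sqrt S,\sqrt M\}$, while the lower bounds allow $\min\{S/n,\sqrt M\}$. We do not know whether Theorem 2 holds for complex feature maps without conjugate calls, and we prove no upper bound matching Corollary 6. Finally, Theorem 3 is a black-box statement. It does not cover algorithms that exploit a circuit description or receive superposed inputs at unit cost.

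# Supplementary Material

## A The batch algorithm

**Proof of Lemma 1.** Take $2\nu$ slots, each with a flag qubit and $2n$ data qubits. A slot is either empty, in the all-zero state $|\bot\rangle$, or flagged and holding one particle. The symmetric states of the slots form the Fock space with at most $2\nu$ particles. If $\hat n$ counts occupied slots, then on this space

$$\Pi a^\dagger(v)\Pi=\Big(\sum_{j=1}^{2\nu}|v\rangle\langle\bot|_j\Big)\frac{\mathbf 1[\hat n<\nu]}{\sqrt{2\nu-\hat n}}.$$

To block-encode the first factor, choose a slot in uniform superposition, check that it is empty, flag it, and apply $U(x)\otimes\overline{U(x)}$ to it. Controlled swaps bring the chosen slot to a fixed position, so this takes two calls and has normalization $2\nu$. The second factor needs no calls and has norm at most $\nu^{-1/2}$. A controlled rotation supplies $c/\theta$.

The generator of $\mathcal D_\nu(cv(x))$ is therefore encoded with normalization $O(\theta\sqrt\nu)$, using $O(1)$ calls and $O(\nu n)$ other gates up to logarithms. Hamiltonian simulation proves part 1.

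The full and truncated generators agree on states with fewer than $\nu$ particles. By Duhamel's formula, the error in part 2 is at most

$$2\max_{0\le t\le1}\big\|\sqrt{\hat n+1}\;\mathbf 1[\hat n\ge\nu]\,\mathcal D(w+tcv(x))|\mathrm{vac}\rangle\big\|.$$

The particle number here is Poisson with mean at most $\nu/10$. The squared norm is thus at most $\sum_{k\ge\nu}(k+1)(e/10)^k=e^{-\Omega(\nu)}$. ∎

**Proof of Theorem 2.** Let $m=s^2$ and $\theta=s^{-1/2}$.

*Step 1: Short partial sums.* Permute the training inputs uniformly and split them into $\lceil N/m\rceil$ groups of size at most $m$. For a uniform subset $J$ of size $k\le m$, (1) gives

$$\mathbb E\Big\|\sum_{i\in J}\alpha_iv(x_i)\Big\|^2\le k+\frac{k^2}{N^2}\alpha^TK\alpha\le2k.$$

Revealing $J$ one element at a time gives a Doob martingale for the norm, with increments at most $2$. Apply Azuma's inequality and a union bound. With probability $0.99$, every prefix sum in every group has norm at most $P=O(s\sqrt\ell)$. Fix such a permutation.

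Now fix a group of at most $m$ test inputs. Put $R=\lceil\pi s/(2\varepsilon)\rceil$ and $\beta=2R/s\ge\pi/\varepsilon$. Let $Q$ be the least power of two with $Q\ge2\beta N$. For each test input, prepare a register in uniform superposition over the values $z_j=(2k+1-Q)/Q$, $0\le k<Q$.

Set $A(z)=\sum_jz_jv(x'_j)$. The $z_j$ are independent, centered and bounded by $1$. The same concentration argument bounds all prefix sums of $A(z)$ by $P$, except for a fraction $10^{-4}$ of the values of $z$.

*Step 2: Accumulating the phase.* Start the slots in the vacuum. For each training group, let $B=\sum\alpha_iv(x_i)$ over the group, and apply the loop (2) with $A=A(z)$ a total of $R$ times. Apply each displacement term by term, and undo it in reverse order. Ideally, the slots return to the vacuum with phase

$$\exp\Big(i\beta\sum_jz_jf_\alpha(x'_j)\Big).$$

This takes $O((N/m)Rm)=O(Ns/\varepsilon)$ elementary displacements.

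For non-exceptional $z$, every ideal intermediate state is coherent with amplitude of norm at most $2\theta P=O(\sqrt{s\ell})$. Apply Lemma 1 with $\nu$ a large multiple of $s\ell$. Each displacement then costs $O(\ell)$ calls and has error at most $(\varepsilon/N)^{10}$. The $z$ registers act only as controls. Summing the errors and including the exceptional $z$, the final state is within $0.05$ of the ideal one.

*Step 3: Readout.* The ideal state is a product over $j$, with phase step $2\beta f_\alpha(x'_j)/Q\in[-1,1]$ in register $j$. Fourier measurement gives each prediction within $\pi/\beta\le\varepsilon$, with probability at least $8/\pi^2-0.05>3/4$. Take coordinatewise medians of $O(\log(2M))$ runs, and repeat for the $\lceil M/m\rceil$ test groups.

The total number of calls is $\tilde O((M/m)Ns/\varepsilon)=\tilde O(MN/(s\varepsilon))$. The slots use $O(sn\ell)$ qubits and the $z$ registers use $O(s^2\ell)$. ∎

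## B Lower bounds: statements and proofs

### B.1 The hard family

Let $r=N+M$, $\delta=4\varepsilon/N$, and $\alpha_i=\sigma_i=(-1)^i$. For $b\in\{\pm1\}^M$, let $\Delta(b)$ be the symmetric $r\times r$ matrix whose only nonzero entries are

$$\Delta_{i,N+j}=\Delta_{N+j,i}=\delta\sigma_ib_j\qquad(i\le N,\ j\le M).$$

Its Frobenius norm is $\delta\sqrt{2MN}\le1/16$.

Number the training inputs $1,\dots,N$ and the test inputs $N+1,\dots,r$. Write $\mathbf e=|0^n\rangle$. Given real unit vectors $\xi_i\perp\mathbf e$, define the feature map at input $i$ by

$$U_i=I-2\chi_i\chi_i^T,\qquad \chi_i=\sin(\pi/8)\,\mathbf e-\cos(\pi/8)\,\xi_i.\tag{3}$$

At all other inputs let $U=I$. Each $U_i$ is real and self-inverse, and $U_i\mathbf e=(\mathbf e+\xi_i)/\sqrt2$. The kernel is therefore $(1+\langle\xi_i,\xi_j\rangle)^2/4$.

If the $\xi_i$ have Gram matrix $I+\Delta(b)$, then

$$\alpha^TK\alpha=\tfrac34N+\tfrac14\Big(\sum_i\sigma_i\Big)^2\le N,\qquad f_\alpha(x'_j)=\frac{1+\delta^2}{4}\sum_i\sigma_i+2\varepsilon b_j.\tag{4}$$

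So the promise (1) holds, and batch inference recovers $b$.

Let $D=2^{\lfloor n/2\rfloor}$ and $d=2^{\lceil n/2\rceil-1}$. Identify $\mathbb C^D\otimes\mathbb C^d$ with the states whose first qubit is $1$. Choose $g_1,\dots,g_r\in\mathbb R^d$ with Gram matrix $I+\Delta(b)$, and independent Haar orthogonal $d\times d$ matrices $O_1,\dots,O_D$. Set

$$\xi_i=D^{-1/2}\sum_{\lambda=1}^D|\lambda\rangle\otimes O_\lambda g_i.$$

These vectors have the required Gram matrix for every choice of the $O_\lambda$.

### B.2 From calls to polynomials

To prove Theorem 3 we may assume $T\le MN/\varepsilon$, and that every run makes exactly $T$ calls. Simulate each call from $L_0=O(T)$ copies of the relevant $\chi_i$, with total error at most $0.01$. Put $L=TL_0$. If the constant $C$ is large enough, then

$$d\ge\max\{r,T\},\qquad \frac{4L}{\sqrt D}\le\kappa:=2^{-n/8}\le\frac1{1000\,T}.\tag{5}$$

The result is a *copy algorithm* that recovers $b$ with probability at least $0.65$. Its step $0$ prepares the memory and produces an outcome $\omega_0$. At step $t\ge1$, it chooses an index $i_t$ from the record $\omega_{<t}$ and receives $L_0$ copies of $\chi_{i_t}$. It then applies an instrument that leaves $S$ qubits and an outcome $\omega_t$.

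By refining outcomes, we assume that each has one Kraus operator. A full record $\omega$ then specifies a linear map $\mathcal A_\omega$ from all the copies to the final memory. The lemmas below apply to any copy algorithm with at most $T$ steps.

We will also run these algorithms on other states. Call a family of matrices $\Gamma(\omega)$, with rows and columns indexed by steps, *admissible* if:

- each $\Gamma(\omega)$ is real and positive semidefinite, with unit diagonal;
- for $t\le t'$, the entry $\Gamma_{tt'}(\omega)$ depends only on $\omega_{<t'}$.

Sequential Cholesky factorization realizes such a family by unit vectors $\gamma_t\in\mathbb R^d$ that depend only on $\omega_{<t}$. At step $t$ we supply copies of $\sum_{\lambda=0}^D\chi^\lambda(\gamma_t)$, where

$$\chi^0(\gamma)=\sin(\pi/8)\,\mathbf e,\qquad \chi^\lambda(\gamma)=-\cos(\pi/8)D^{-1/2}|\lambda\rangle\otimes O_\lambda\gamma\quad(\lambda\ge1).$$

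The actual instance has $\gamma_t=g_{i_t}$.

The numbers $\mu_\lambda=\|\chi^\lambda(\gamma)\|^2$ form a probability distribution independent of $\gamma$, with $\mu_\lambda\le1/D$ for $\lambda\ge1$. A *label sequence* $\boldsymbol\lambda$ assigns one label to each copy, and $\mu(\boldsymbol\lambda)$ is its product probability. It is *simple* if its nonzero labels are distinct. Write $\{\boldsymbol\lambda\}$ for its set of nonzero labels.

Let $\Psi_{\boldsymbol\lambda,\omega}$ be the image under $\mathcal A_\omega$ of the corresponding tensor product of components. Define the *weight* of a record by

$$p_\omega=\mathbb E_O\Big\|\sum_{\boldsymbol\lambda\text{ simple}}\Psi_{\boldsymbol\lambda,\omega}\Big\|^2.$$

**Lemma B.1 (Weights).** For admissible $\Gamma$, we have $\sum_\omega p_\omega\le1$, and $p$ is within $\ell_1$-distance $\kappa$ of the record distribution averaged over $O$. Moreover,

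$$p_\omega=\sum_{\substack{\boldsymbol\lambda,\boldsymbol\lambda'\text{ simple}\\ \{\boldsymbol\lambda\}=\{\boldsymbol\lambda'\}}}c_{\omega,\boldsymbol\lambda,\boldsymbol\lambda'}\prod_{\lambda\in\{\boldsymbol\lambda\}}\Gamma_{t(\lambda),t'(\lambda)}(\omega).\tag{6}$$

Here $t(\lambda)$ and $t'(\lambda)$ are the steps at which $\lambda$ occurs in the two sequences. The coefficients do not depend on $\Gamma$.

*Proof.* Summing over the last outcome removes the last instrument from an inner product. Each copy in that step then contributes $\mu_\lambda\mathbf 1[\lambda=\lambda']$, which is independent of the earlier record. Repeating this gives, for every $O$,

$$\sum_\omega\langle\Psi_{\boldsymbol\lambda',\omega},\Psi_{\boldsymbol\lambda,\omega}\rangle=\mu(\boldsymbol\lambda)\mathbf 1[\boldsymbol\lambda=\boldsymbol\lambda'].\tag{7}$$

Hence $\sum_\omega p_\omega\le1$. The non-simple sequences have probability at most $L^2/D$. Deleting them changes the direct sum of the final vectors by at most $L/\sqrt D$ in norm, and the distribution by at most $2L/\sqrt D\le\kappa$.

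Finally, (6) follows from independence, $\mathbb E O_\lambda=0$, and $\mathbb E[O_\lambda\gamma(O_\lambda\gamma')^T]=\langle\gamma,\gamma'\rangle I/d$. ∎

We use (6) to define $p_\omega(\Gamma)$ for complex symmetric $\Gamma$ as well. In a term of (6), a label *crosses the cut* $c$ if exactly one of $t(\lambda),t'(\lambda)$ is at most $c$. Let $p_\omega^{c,k}$ be the sum of the terms with exactly $k$ crossing labels.

**Lemma B.2 (Few labels cross a cut).** For admissible $\Gamma$ and all $c,k$,

$$\sum_\omega|p_\omega^{c,k}|\le4^S\kappa^k.$$

*Proof.* Split a label sequence at the cut as $(\mathbf y,\mathbf z)$. Expand the memory at the cut in the computational basis. Suppressing $\omega$,

$$\Psi_{\mathbf y\mathbf z}=\sum_{j=1}^{2^S}a_{\mathbf y}(j)B^j_{\mathbf z}.\tag{8}$$

Here $a_{\mathbf y}$ is the memory vector at the cut, and $B^j_{\mathbf z}$ is the output of the later steps started from $|j\rangle$. Put $Y^{jj'}_{\mathbf y\mathbf z}=a_{\mathbf y}(j)\overline{B^{j'}_{\mathbf z}}$. Then

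$$\langle\Psi_{\mathbf y'\mathbf z'},\Psi_{\mathbf y\mathbf z}\rangle=\sum_{j,j'}\langle Y^{j'j}_{\mathbf y'\mathbf z},Y^{jj'}_{\mathbf y\mathbf z'}\rangle.$$

Note that $\mathbf z$ and $\mathbf z'$ have changed sides. Apply (7) first after the cut and then before it. For any set $\mathcal X$ of label sequences, this gives

$$\sum_\omega\Big\|\sum_{(\mathbf y,\mathbf z)\in\mathcal X}Y^{jj'}_{\mathbf y\mathbf z}\Big\|^2\le\mu(\mathcal X).\tag{9}$$

The terms of $p^{c,k}_\omega$ correspond exactly to quadruples of simple sequences with

$$\{\mathbf y\}=X\cup P,\quad\{\mathbf z'\}=X'\cup P,\quad\{\mathbf y'\}=X\cup Q,\quad\{\mathbf z\}=X'\cup Q,$$

where $X,X',P,Q$ are pairwise disjoint and $|P|+|Q|=k$.

For $J\subseteq[D]$, let $\mathcal X_u(X,X',J)$ contain the pairs of simple sequences whose common nonzero labels form a $u$-subset of $J$, and whose remaining nonzero labels form $X$ and $X'$, respectively. For uniform $J$, we have $P\subseteq J$ and $Q\subseteq J^c$ with probability $2^{-k}$. Therefore

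$$p_\omega^{c,k}=2^k\sum_{u=0}^k\sum_{j,j'}\mathbb E_{O,J}\sum_{X,X'}\Big\langle\sum_{\mathcal X_{k-u}(X,X',J^c)}Y^{j'j},\ \sum_{\mathcal X_u(X,X',J)}Y^{jj'}\Big\rangle.$$

For fixed $u$ and $J$, the sets $\mathcal X_u(X,X',J)$ are disjoint. Their union has probability at most $\binom Lu(L/D)^u\le(L^2/D)^u$. Cauchy–Schwarz over $(\omega,X,X')$ and (9) now give

$$\sum_\omega|p_\omega^{c,k}|\le2^k(k+1)4^S(L/\sqrt D)^k\le4^S\kappa^k.\qquad∎$$

### B.3 Short runs have low degree

Consider a copy algorithm with $T'\le T$ steps. Dyadic intervals are the integer intervals $(j2^a,(j+1)2^a]$. Let $I_c$ be the smallest one containing $c$ and $c+1$, and put $\eta_c=\min\{1,12\delta|I_c|\}$. The length $|I_c|$ is twice the largest power of two dividing $c$, so

$$\sum_{c<T'}\eta_c\le24\,\delta T'\log_2(2T).\tag{10}$$

The next lemma gives each cut its own variable while respecting the adaptive choice of inputs.

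**Lemma B.3 (One variable per cut).** Fix $b$ and a complex number $\tau$ with $|\tau|\le2$. There is a family $\Gamma(\zeta;\omega)$ of symmetric matrices, polynomial in $\zeta=(\zeta_1,\dots,\zeta_{T'-1})$, with these properties.

1. It is admissible for every $\zeta\in[-1,1]^{T'-1}$.
2. For $t\le t'$, the entry $\Gamma_{tt'}$ has degree at most $3$ in $\zeta_c$ if $t\le c<t'$, and is otherwise independent of $\zeta_c$.
3. At $\zeta=(i\eta_c)_c$, it satisfies $\Gamma_{tt'}=(I+\tau\Delta(b))_{i_ti_{t'}}$.

*Proof.* Fix a record, and restrict $\Delta=\Delta(b)$ to the indices that it visits.

*Step 1: Orderings.* For each $t$, list all steps by the length of the smallest dyadic interval containing them and $t$. Break ties by increasing time. Order the visited indices by their first appearance in this list, and call the ordering $\prec_t$. It has three properties.

(a) The first index of $\prec_t$ is $i_t$.

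(b) The set $A_c=\{i_t:t\in I_c\}$ is a prefix of both $\prec_c$ and $\prec_{c+1}$, and the orderings agree after it. Indeed, a dyadic interval that contains $c$ or $c+1$ and a step outside $I_c$ contains all of $I_c$.

(c) For $c\le t'$, let $a$ be the first step in the smallest dyadic interval containing $c$ and $t'$. The list for $c$, up to and including $t'$, consists of the steps in $[a,t']$. Thus $P_{c,t'}=\{i_a,\dots,i_{t'}\}$ is a prefix of $\prec_c$. This prefix and its ordering are determined by $i_1,\dots,i_{t'}$. Also, $P_{c+1,t'}\subseteq P_{c,t'}$ for $c<t'$.

*Step 2: Rotations.* Factor $I+\tau\Delta=R_t^TR_t$, with $R_t=I+E_t$ upper triangular in the ordering $\prec_t$. To do so, solve

$$E=\mathcal U(\tau\Delta-E^TE),$$

where $\mathcal U$ keeps the strict upper triangle and half the diagonal. Since $\|\tau\Delta\|_F\le1/8$, the right side maps the ball $\|E\|_F\le1/4$ into itself with Lipschitz constant at most $1/2$. Its unique fixed point there satisfies $\|E\|_F\le2\|\tau\Delta\|_F$.

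By triangularity and uniqueness, the block of $R_t$ on a prefix is the factor of the corresponding principal submatrix. In particular, (a) gives $R_te_{i_t}=e_{i_t}$.

Set $u_c=R_cR_{c+1}^{-1}$. Then $u_c^Tu_c=I$, and for $t\le t'$,

$$e_{i_t}^Tu_t\cdots u_{t'-1}e_{i_{t'}}=e_{i_t}^TR_t^TR_te_{i_{t'}}=(I+\tau\Delta)_{i_ti_{t'}}.\tag{11}$$

Both $u_c$ and its inverse $u_c^T$ preserve the span of every common prefix of $\prec_c$ and $\prec_{c+1}$. By (b), $u_c$ therefore consists of a block on $A_c$ and diagonal entries $\pm1$. These entries are ratios of numbers within $1/4$ of $1$, so they equal $1$. On the block, use $u_c-I=(E_c-E_{c+1})R_{c+1}^{-1}$ to obtain

$$\|u_c-I\|\le\tfrac{16}3\|\tau\Delta|_{A_c}\|_F\le\tfrac{16}3\min\{\tfrac18,\,2\delta|I_c|\}\le\eta_c.$$

*Step 3: Real contractions.* Write $u_c=X_c+iY_c$ with real matrices. Then $\|Y_c\|\le\eta_c$, and $u_c^Tu_c=I$ gives

$$X_c^TX_c=I+Y_c^TY_c,\qquad X_c^TY_c+Y_c^TX_c=0.$$

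Define

$$W_c=\Big(1-\frac{\eta_c^2+\zeta_c^2}{2}\Big)\Big(X_c+\frac{\zeta_c}{\eta_c}Y_c\Big),\qquad \Gamma_{tt'}=e_{i_t}^TW_t\cdots W_{t'-1}e_{i_{t'}}\quad(t\le t').$$

Property 2 is immediate. At $\zeta_c=i\eta_c$ we have $W_c=u_c$, so (11) gives property 3.

For $\zeta_c\in[-1,1]$, put $a=\eta_c^2+\zeta_c^2\le2$. Then $W_c$ is real and $\|W_c\|^2\le(1-a/2)^2(1+a)\le1$. Consider the Gaussian chain

$$Z_{c+1}=W_c^TZ_c+(I-W_c^TW_c)^{1/2}Z'_c,$$

where $Z_1$ and all $Z'_c$ are independent standard Gaussian vectors. The matrix $\Gamma$ is the covariance of the variables $(Z_t)_{i_t}$. It is therefore positive semidefinite with unit diagonal.

Finally, (c) shows that $u_c$ maps the span of $P_{c+1,t'}$ into the span of $P_{c,t'}$, by a matrix determined by $i_1,\dots,i_{t'}$. The same holds for $X_c$ and $Y_c$, and hence for $W_c$, because $\eta_c$ is independent of the record. So $\Gamma_{tt'}$ depends only on $\omega_{<t'}$. This proves property 1. ∎

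Define

$$T_0=\frac{n}{1200\,\delta\log_2(2T)}.$$

For large $C$ we have $T_0\ge1$. On the actual instance, (6) makes $p_\omega$ a polynomial in $b$. Let $p_{\omega,m}(b)$ be its homogeneous part of degree $m$.

**Lemma B.4 (Decay in the degree).** If $T'\le\min\{T,T_0\}$, then for every $b\in\{\pm1\}^M$ and every $m$,

$$\sum_\omega|p_{\omega,m}(b)|\le2^{3ST'/T_0-m}.$$

*Proof.* Fix $|\tau|=2$ and complex numbers $\beta_\omega$ of modulus at most $1$. With the family from Lemma B.3, put

$$F(\varphi)=\sum_\omega\beta_\omega\,p_\omega\big(\Gamma(\sin\varphi_1,\dots,\sin\varphi_{T'-1};\omega)\big).$$

For real $\varphi$, Lemma B.1 gives $|F|\le1$.

The part of $F$ with $k$ labels crossing $c$ has degree at most $3k$ in $\varphi_c$. For real $\varphi$ it is bounded by $4^S\kappa^k$, by Lemma B.2. Put $h=n/50$. Then $\kappa e^{3h}\le1/2$, since (5) implies $n\ge80$. If $\varphi_c$ has imaginary part $h$ and the other variables are real, it follows that

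$$|F|\le4^S\sum_{k\ge0}(\kappa e^{3h})^k\le2^{3S}.$$

The vector $y=(\operatorname{arsinh}\eta_c)_c$ is nonnegative, and (10) gives $\sum_cy_c\le hT'/T_0\le h$. It is a convex combination of $0$ and the vectors $he_c$, so log-convexity yields $|F(iy)|\le2^{3ST'/T_0}$.

Now $\sin(iy_c)=i\eta_c$. By property 3 and the freedom to choose the $\beta_\omega$,

$$\sum_\omega\Big|\sum_m\tau^mp_{\omega,m}(b)\Big|\le2^{3ST'/T_0}.$$

Cauchy's formula on $|\tau|=2$ proves the claim. ∎

### B.4 Proof of Theorem 3

Theorem 4, proved independently below, covers $M<6$. Assume $M\ge6$. Let $\mathsf P_b$ be the record distribution of the copy algorithm, averaged over $O$.

*Step 1: The case $T\le T_0$.* Let $\beta_\omega$ be the product of the $M$ guessed bits. The success probability and Lemma B.1 give

$$\mathbb E_b\Big[\prod_jb_j\sum_\omega\beta_\omega p_\omega(b)\Big]\ge0.3-\kappa\ge\tfrac14.$$

Terms of degree below $M$ contribute zero. By Lemma B.4, the others contribute at most $2^{3ST/T_0-M+1}$. Hence $3ST/T_0\ge M-3$, which proves the theorem in this case.

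Otherwise, split the computation into $J\le3T/T_0$ segments of at most $T_0$ steps each.

*Step 2: A reference distribution for a segment.* Fix a segment and the record $\omega'$ before it. Run this segment alone, starting from a uniformly random basis state of the memory. Let $q_b(\omega''|\omega')$ be the weight of its record $\omega''$, summed over the starting state.

Let $\tilde q_b$ be the part of $q_b$ of degree at most $m=22S$ in $b$. Lemma B.4 gives $\|q_b-\tilde q_b\|_1\le2^{-19S}$, so $\|\tilde q_b\|_1\le2$. We can therefore choose a probability distribution $\nu(\cdot|\omega')$ with

$$\nu(\omega''|\omega')\ge\tfrac12\,\mathbb E_b|\tilde q_b(\omega''|\omega')|.$$

It does not depend on $b$.

A polynomial of degree $m$ on $\{\pm1\}^M$ has at most $(M+1)^m$ Fourier coefficients, each bounded by its mean absolute value. Thus, for every $b$ and every set $\mathcal E$ of segment records,

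$$q_b(\mathcal E|\omega')\le2(M+1)^m\nu(\mathcal E|\omega')+2^{-19S}.\tag{12}$$

*Step 3: Separating the segment from its past.* Consider the full algorithm stopped at the end of this segment. Let $c$ be the cut at the start of the segment, and write $\omega=(\omega',\omega'')$. Put $k_0=\lceil16S/n\rceil\le17S/n$. Lemma B.2 gives

$$\sum_\omega\sum_{k>k_0}|p^{c,k}_\omega|\le2\cdot4^S\kappa^{k_0+1}\le2\kappa.\tag{13}$$

Let $\Phi_X$ be the sum of $\Psi_{\mathbf y\mathbf z,\omega}$ over simple sequences with $\{\mathbf y\}=X$. Then

$$p^{c,k}_\omega=\sum_{|X\triangle X'|=k}\mathbb E\langle\Phi_{X'},\Phi_X\rangle.$$

Each $X$ has at most $(D+1)^{k_0}\le2^{17S}$ sets within distance $k_0$. Using $2|\langle\Phi_{X'},\Phi_X\rangle|\le\|\Phi_{X'}\|^2+\|\Phi_X\|^2$, we get

$$\sum_{k\le k_0}|p^{c,k}_\omega|\le2^{17S}p^{c,0}_\omega.\tag{14}$$

In (8), let $a_X$ and $B^j_{X'}$ be the sums over simple sequences with label sets $X$ and $X'$. For disjoint $X,X'$ they depend on disjoint sets of the matrices $O_\lambda$, so they are independent. Therefore

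$$\begin{aligned}
p^{c,0}_\omega&=\sum_{X\cap X'=\emptyset}\mathbb E\Big\|\sum_ja_X(j)B^j_{X'}\Big\|^2\\
&\le\Big(\sum_X\mathbb E\|a_X\|^2\Big)\Big(\sum_{X',j}\mathbb E\|B^j_{X'}\|^2\Big)
=p_{\omega'}\,2^Sq_b(\omega''|\omega').
\end{aligned}\tag{15}$$

Here $p_{\omega'}$ is the weight for the algorithm stopped at the cut.

*Step 4: Each segment reveals little.* Put $H=2^{20S}(M+1)^m$ and fix $b$. Call the segment *exceptional* if $\mathsf P_b(\omega')>0$ and

$$\mathsf P_b(\omega''|\omega')>H\,\nu(\omega''|\omega').$$

For each $\omega'$, the exceptional records have $\nu$-probability at most $1/H$. Combine Lemma B.1 with (12)–(15) and $\sum_{\omega'}p_{\omega'}\le1$. This gives

$$\mathsf P_b(\text{exceptional})\le3\kappa+2^{18S}\big(2\cdot2^{-20S}+2^{-19S}\big)\le5\kappa.$$

By (5), some segment is exceptional with probability at most $0.005$.

*Step 5: Counting.* Multiply the conditional distributions $\nu$ and the law of $\omega_0$. This defines a distribution $\nu$ on full records that is independent of $b$. If no segment is exceptional, then $\mathsf P_b(\omega)\le H^J\nu(\omega)$.

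Each record outputs a single guess for $b$. Averaging the success probability over $b$ gives

$$0.645\le2^{-M}\sum_b\ \sum_{\omega\text{ outputs }b}H^J\nu(\omega)=2^{-M}H^J.$$

Thus $J\log_2H\ge M-1$, where $\log_2H=O(S\ell)$. Since $T_0=\Omega(nN/(\varepsilon\ell))$,

$$T\ge\frac{JT_0}{3}=\Omega\!\left(\frac{MNn}{\varepsilon S\ell^2}\right).\qquad∎$$

### B.5 Unlimited width and ridge regression

**Proof of Theorem 4.** Take real orthonormal vectors $\mathbf e,w_1,\dots,w_N,h_1,\dots,h_M$. Use (3) with $\alpha=\sigma$ and

$$\xi_i=\sqrt{1-M\delta^2}\,w_i+\delta\sigma_i\sum_jb_jh_j\quad(i\le N),\qquad \xi_{N+j}=h_j.$$

The predictions are again those in (4). Since $MN\delta^2\le1/2$,

$$\alpha^TK\alpha\le N-\tfrac14(N-1)+\tfrac12M\delta^2N(N-1)\le N.$$

Purify the algorithm, with every call acting on a fixed register. Write $\psi_b$ for its state and $\mathcal O_b$ for the next call. Let $b'$ be $b$ with bit $j$ flipped, and let $\Pi_j$ project the called register onto $h_j$.

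Each block of $\mathcal O_{b'}-\mathcal O_b$ has the form $c(wh_j^T+h_jw^T)$, with $|c|\le4\delta$ and $\|w\|\le1$. The call therefore changes $\langle\psi_b,\psi_{b'}\rangle$ by at most

$$4\delta\big(\|\Pi_j\psi_{b'}\|+\|\Pi_j\mathcal O_b\psi_b\|\big).$$

The $\Pi_j$ are mutually orthogonal, so the average over $b$ and $j$ is at most $8\delta/\sqrt M$. All these inner products start at $1$. Recovering $b$ with probability $2/3$ forces their moduli down to at most $2\sqrt2/3$. Hence $T=\Omega(\sqrt M/\delta)$. ∎

**Proof of Corollary 6.** Use the family of Appendix B.1 with $M=N$. Take the $4N$ training states $(\mathbf e\pm\xi_i)/\sqrt2$, prepared by $U_i$ and $(2\mathbf e\mathbf e^T-I)U_i$. Each call to these circuits costs one call to $U_i$. Give them labels $\pm\sigma_i$ for $i\le N$, and $0$ otherwise.

On coefficient vectors of the form $\alpha_{i,\pm}=\pm a_i$, the kernel matrix acts as $a\mapsto(I+\Delta(b))a$. The ridge solution thus has this form, with $(2I+\Delta(b))a=(\sigma,0)$. Solving gives

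$$a_{N+j}=-\frac{\varepsilon\,b_j}{1-4\varepsilon^2}.$$

An entrywise $\varepsilon$-approximation therefore determines $b$. For $N\ge6$, Appendix B.4 used only the ability to recover $b$, so its bound applies.

For $N<6$, choose the $g_i$ as the columns of $(I+\Delta(b))^{1/2}$ and fix the $O_\lambda$. Flipping one bit then changes each call by $O(\varepsilon)$ in operator norm, so $\Omega(1/\varepsilon)$ calls are needed. ∎
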